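# Measure Twice: What Finitely Many Trials Can Certify About an Evaluator's Decision Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator with random errors of size $\sigma$ loses only order $\sigma^2$ when it chooses a policy for each task. Viola (2026) showed that the mean maximum rank violation (MMRV) guarantees this order, while a correlation over $K$ policies guarantees only $\sigma\sqrt K$. That comparison takes success rates as exact. A validation has only $n$ real trials and $m$ evaluator rollouts for each policy and task. We determine the order of the best guarantee that any procedure can draw from such data, with any number of tasks, for uniform outcomes and Gaussian errors. First, the quadratic rate cannot be certified at fixed $n$ and $m$. For $n,m\ge4$ and moderate $K$, the best guarantee has order $K\sigma^2+\sigma\sqrt K/(n+m)$. Second, the correlation's limits are shared by every statistic. With two trials on each side and many policies, the full data improve its guarantee by a factor below $1.6$, and they become vacuous at the same scale, $1-r^2\asymp1/K$. Third, rollouts can replace real trials. Given enough rollouts and tasks, four real trials per cell certify the quadratic rate, and three do not.

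## 1 Introduction

In 1904, Charles Spearman noted that noisy measurements shrink a correlation, and gave a remedy: measure both quantities twice (Spearman, 1904). With two measurements on enough subjects, the true correlation can be recovered. The regret of a decision has no such remedy, at two measurements or at any other fixed number.

Simulators and learned judges are used to decide which policy to run on each task. Viola (2026) computed how much this decision can lose, given a reported agreement with reality. A correlation $r$ over $K$ policies rules out no loss unless $1-r^2<2.92/K$. Under Gaussian errors of size $\sigma$, its guarantee has order $\sigma$. The guarantee of the MMRV (Li et al., 2024) has order at most $\sigma^2$, like the regret. Both statistics are computed there from exact success rates. How much of the improvement survives when the rates are seen only through trials?

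Table 1 gives a first answer. The probability of any result of two real trials and two rollouts is a polynomial of degree four in the level $v$. The two laws of $v$ share their first five moments, so the two evaluators produce identically distributed data. At $\sigma=.001$, the second loses over eighty times as much as the first. A bound that is valid for the second must be reported for the first as well.

**Table 1: Two evaluators that two trials cannot tell apart.** There are two policies. Each independently draws a level $v$ and a fair error $e=\pm\sigma$, with $\sigma\le.1$. Its real rate is $v-e/2$ and its score is $v+e/2$.

| evaluator | law of $v$ | regret, equal here to the MMRV |
|---|---|---|
| 1 | uniform on $[\frac14,\frac34]$ | at most $2\sigma^2$ |
| 2 | $\frac12$ with probability $\frac8{18}$; each of $\frac12\pm\frac14\sqrt{3/5}$ with probability $\frac5{18}$ | $\frac{19}{108}\sigma$ |

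We call the largest regret that can hide in this way the *floor*. We compute its order as a function of $K$, $\sigma$ and the trial counts $n$ and $m$, with matching lower and upper bounds. Three conclusions follow.

- **At fixed trial counts, every guarantee has order at least $\sigma$.** For $n,m\ge4$ and moderate $K$, the floor has order $K\sigma^2+\sigma\sqrt K/(n+m)$ (Theorem 1). The second term is the correlation's guarantee divided by the number of trials. No number of tasks removes it.
- **With two trials on each side, the correlation is nearly optimal.** For many policies, no procedure improves its guarantee by a factor of $1.6$. With $q$ trials on each side, $q$ even, every procedure becomes vacuous at the scale $1-r^2\asymp K^{-2/q}$ (Theorem 2).
- **Rollouts can replace all but four real trials.** For fixed $K$ and $n,m\ge4$, only $n+m$ matters. With $T$ tasks, its effective value is at most of order $\sqrt{(n+m)\log(KT(n+m))}$, and this is tight once $T$ exceeds a fixed power of $1/\sigma$ (Theorem 3).

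Viola (2026) also studies trial counts, through bounds computed from a box of cellwise confidence intervals. Our lower bounds cover every function of the trial results.

## 2 Setting

**Tasks and regret.** A task has $K\ge2$ *cells* $(p_i,y_i)\in[0,1]^2$. Here $p_i$ is the real success rate of policy $i$, $y_i$ is its success rate in the evaluator, and $e_i=y_i-p_i$ is the error. The evaluator picks a policy $a$ with the largest $y_i$, ties going to the worse policy. The loss is $\ell=\max_ip_i-p_a$. A law $\mathcal D$ of tasks has regret $R(\mathcal D)=\mathbb E_{\mathcal D}\ell$.

**Trials and guarantees.** A validation draws $T$ independent tasks. In each cell it observes $n$ Bernoulli$(p_i)$ trials and $m$ Bernoulli$(y_i)$ rollouts, all independent given the tasks. We write
$$N=n+m,\qquad q=2\lfloor\min\{n,m\}/2\rfloor .$$
A *guarantee* $\widehat B$ is any function of these results, possibly randomised. It is *valid* if $\Pr_{\mathcal D}[R(\mathcal D)\le\widehat B]\ge1-\alpha$ for every $\mathcal D$.

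**The Gaussian evaluator.** We measure guarantees on an instance of the model of Viola (2026, Theorem 2(iii)). Let $p$ be uniform on $[\frac14,\frac34]$, let $Z$ be an independent standard normal variable, and let $y$ be $p+\sigma Z$ clipped to $[0,1]$. Call this cell law $\nu$, and let $\mathcal G$ have $K$ independent cells with law $\nu$. Its correlation satisfies $1-r^2\sim48\sigma^2$ as $\sigma\to0$.

Throughout, $0<\sigma\le\sigma_0$ for an absolute constant $\sigma_0\le1/128$. The letters $c,C$ denote positive constants that may change between uses. Subscripts on them, and on $\asymp$, show what they depend on.

**Two benchmarks.** For $r>0$, the correlation gives
$$R\le B_{\rm corr}:=\sqrt{2K\operatorname{Var}(p)(1-r^2)}\le\sqrt{K(1-r^2)/2}.$$
This is the population form of Viola (2026, Cor. 2): apply $\ell^2\le2\sum_ie_i^2$ after the least-squares rescaling of the scores. On $\mathcal G$, $B_{\rm corr}\sim\sigma\sqrt{2K}$.

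The MMRV gives $R\le K\cdot\mathrm{MMRV}$ (Viola, 2026, Prop. 2). So $K$ times any upper confidence bound on the true MMRV is a valid guarantee, and our lower bounds apply to it.

**From twins to guarantees.** A *twin* is a task law whose trial results have the same distribution as those of $\mathcal G$. Its cells need not be independent. The *floor* is
$$F=\sup\{R(\mathcal D):\mathcal D\text{ is a twin}\}.$$

**Proposition 1.** *Let the data come from $\mathcal G$.*

*(i) For every $T$, every valid guarantee is at least $F$ with probability at least $1-\alpha$.*

*(ii) Some valid guarantee converges to $F$ in probability as $T\to\infty$.*

*(iii) Suppose $\widehat B$ instead bounds the mean loss on the $T$ validated tasks, with probability at least $1-\alpha$ for every fixed list of tasks. Then $\widehat B\ge F/2$ with probability at least $1-\alpha-e^{-TF/8}$.*

Part (iii) covers statements about the published table, such as the confidence box. The appendices contain the proofs.

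## 3 What a fixed number of trials guarantees

No number of tasks gives a quadratic guarantee at fixed $n$ and $m$.

**Theorem 1 (the floor).** *(i) If $n,m\ge4$ and $K\le\min\{N^2,1/\sigma\}$, then, with absolute constants,*
$$F\asymp K\sigma^2+\frac{\sigma\sqrt K}{n+m}.$$

*(ii) More generally, let $n,m\ge2$, $K\sigma^q\le1$ and $z=\sqrt K/N$. Then*
$$F\asymp_q\ \sigma\min\{z,\,z^{2/q}\}+\Lambda\,\sigma\min\{K\sigma,\,(K\sigma)^{1/(q-1)}\},$$
*where $\Lambda=1$ for $q\ge4$, and $\Lambda=1+\log(1/\max\{\sigma,K\sigma^2\})$ for $q=2$.*

The regret of $\mathcal G$ is quadratic because close contests are rare. The trials cannot confirm that they are rare. They reveal about $N$ moments of a cell's level, so the levels could all sit on about $N/2$ quadrature nodes. The best policies lie within about $1/K$ of the top of the range, where there are about $N/\sqrt K$ nodes. The top two then share a node with probability of order $\sqrt K/N$, and each such contest costs order $\sigma$.

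With many policies, a second effect takes over. The trials control the errors only through their first $q$ moments, so a few large errors can hide among many small ones. One of them can decide the pick.

**Theorem 2 (how far the correlation's guarantee can be improved).**

*(i) Let $n=m=2$. In $\mathcal G$, let $p$ have any density with compact support in $(0,1)$. Then $F\le B_{\rm corr}$ for small $\sigma$, and for all sufficiently large $K$,*
$$\liminf_{\sigma\to0}F/B_{\rm corr}\ge.63 .$$

*(ii) For uniform outcomes, let $\min\{n,m\}=q$ be even. For every $K$,*
$$1-2\exp(-c_{n,m}K\sigma^q)\le F\le C_q(K\sigma^q)^{1/q}.$$

**Two trials reveal little beyond the correlation.** In part (i), take a density with variance close to $\frac14$. The bound $\sqrt{K(1-r^2)/2}$ uses one number, and it is then within a factor of $1.6$ of the best guarantee available from all the data.

**Vacuity comes from the trials.** By part (ii), the floor tends to $0$ when $K\sigma^q\to0$ and to $1$ when $K\sigma^q\to\infty$. The transition is at $1-r^2\asymp K^{-2/q}$. For $q=2$ this is the scale of Viola's threshold, now for every statistic.

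## 4 How to spend trials

Real trials are usually the expensive ones. Table 2 shows how few are needed in each cell.

**Table 2:** The floor for fixed $K$ as $\sigma\to0$.

| real trials $n$ | rollouts $m$ | order of the floor |
|---|---|---|
| $1$ | any | $1$ |
| fixed, at least $2$ | fixed, at least $2$ | $\sigma$ |
| $2$ or $3$ | at least $1/\sigma$ | $\sigma^2\log(1/\sigma)$ |
| at least $4$ | at least $1/\sigma$ | $\sigma^2$ |

The last three rows follow from Theorem 1. For the first, replace each $p_i$ by an independent Bernoulli$(p_i)$ variable. One trial cannot see the change. With probability at least $\frac1{16}$, the pick now has rate $0$ and another policy has rate $1$.

The floor allows unlimited tasks. With $T$ tasks, high moments are lost in the sampling noise.

**Theorem 3 (finitely many tasks).** *Let $K\sigma\le1$ and $N_T=\min\{N,\sqrt{N\log(KTN)}\}$, and let the data come from $\mathcal G$.*

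*(i) For all $n,m,T\ge1$, every valid guarantee satisfies, with probability at least $1-\alpha-.001$,*
$$\widehat B\ge c\,\bigl(K\sigma^2+\sigma\min\{1,\sqrt K/N_T\}\bigr).$$

*(ii) If $n,m\ge4$ and $T\ge\sigma^{-16}$, an explicit valid guarantee satisfies $\widehat B\le C_{K,\alpha}(\sigma^2+\sigma/N_T)$ with probability at least $1-\alpha$.*

For fixed $K$ and polynomially many tasks, certifying order $\sigma^2$ therefore requires $n+m$ of order at least $\sigma^{-2}/\log(1/\sigma)$. With $\sigma^{-16}$ tasks this many suffice, and all but four can be rollouts.

## 5 Related work and limitations

**Evaluators and decisions.** The question, the error model and the two benchmarks are from Viola (2026). Our results do not contradict that paper's theorems on exact tables. Landesberg (2026) and Li and Velipasalar (2026) document the gap between agreement and selection for judges and for robot evaluators. Fievet (2026) shows that more tasks do not remove the bias of a plug-in routing oracle, and estimates squared gaps without bias from two trials.

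**Mixtures and moments.** A binomial mixture reveals finitely many moments. Bounding expectations from moments by quadrature and polynomial majorants is classical (Karlin and Studden, 1966), as are moment-matching lower bounds (Lepski et al., 1999; Cai and Low, 2011). Proposition 1 is the usual identification argument. The resolutions $1/N$ and $1/\sqrt{N\log T}$ are those found by Tian et al. (2017) and Vinayak et al. (2019) for learning one population of success rates. Ye (2026) and Li and Yang (2026) study related identification limits in evaluation and recalibration.

Rates for a single population do not yield ours. The loss is discontinuous, it couples $K$ bivariate cells, and its floor shrinks with the error $\sigma$. The $\sqrt K$ growth of a maximum under a variance bound goes back to Hartley and David (1954). The link between rare close contests and fast rates is the margin condition of classification (Audibert and Tsybakov, 2007).

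**Limitations.**

- *Model.* The sharp dependence on $K$ is proved for uniform outcomes. A procedure that assumes the Gaussian model is not valid in our sense and can report less.
- *Design.* The lower bounds cover adaptive designs that use at most $n$ trials and $m$ rollouts per cell, since our data can simulate them. They do not cover unlimited retesting, or trials paired by initial condition.
- *Constants.* Except in Theorem 2(i), we give orders of magnitude. We do not claim that the floor exceeds a given tolerance in any published validation.
- *Tasks.* The guarantee of Theorem 3(ii) is valid for every law, but it is tuned to $\sigma$ and matches part (i) only for fixed $K$. The exponent $16$ is not optimised.

**Conclusion.** On exact tables, replacing the correlation by the MMRV turns a linear guarantee into a quadratic one. On trial data, no change of statistic does this. The improvement requires more trials per cell, and nearly all of them can be run in the evaluator.

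## A Twins

Let $\mathcal P$ be the polynomials of degree at most $n$ in $p$ and at most $m$ in $y$. The probabilities of a cell's trial results span $\mathcal P$. So $\mathcal D$ is a twin exactly when
$$\mathbb E_{\mathcal D}\prod_iP_i(p_i,y_i)=\prod_i\int P_i\,d\nu\qquad\text{for all }P_1,\dots,P_K\in\mathcal P.\tag{1}$$

A cell law *matches* if it agrees with $\nu$ on $\mathcal P$. Suppose that the conditional law of each cell, given the earlier cells, matches. Integrating from the last cell to the first then gives (1).

We write a cell as $(x,w)$, where $x$ is the coordinate with more trials: $(x,w)=(y,p)$ if $m\ge n$, and $(p,y)$ otherwise. Put $I=[\frac14+\sigma,\frac34-\sigma]$.

Two facts recur. If $a$ is the pick and $a^\star$ is a best policy, then $\ell+(y_a-y_{a^\star})=e_a-e_{a^\star}$, and both terms on the left are nonnegative. Hence
$$\max\{\ell,\ |x_a-x_{a^\star}|\}\le e_a-e_{a^\star}.\tag{2}$$
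Also, if $0\le\pi\le\min\{\frac12,C/K\}$, then $(1-\pi)^K\ge e^{-2C}$.

**Proof of Proposition 1.** The loss is $\max_i(\max_jp_j-p_i)\mathbf 1[y_i=\max_jy_j]$, which is upper semicontinuous. So $R$ is upper semicontinuous on the weakly compact set of task laws. The probability vector $\pi(\mathcal D)$ of one task's results is continuous in $\mathcal D$. Hence some twin attains $F$.

*Parts (i) and (iii).* Validity under that twin gives (i). Under the same twin, Chernoff's bound shows that the mean loss is below $F/2$ with probability at most $e^{-TF/8}$. This gives (iii).

*Part (ii).* The empirical vector $\hat\pi$ satisfies $\mathbb E\|\hat\pi-\pi(\mathcal D)\|_2^2\le1/T$. Put $\epsilon_T=\alpha^{-1/2}T^{-1/4}$. Report the supremum of $R$ over laws with $\|\pi(\mathcal D)-\hat\pi\|_2\le\epsilon_T$, or $0$ if there is none. By Markov's inequality, the true law is excluded with probability at most $\alpha/\sqrt T$.

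Under $\mathcal G$, with probability tending to one, this set contains every twin, and all its members have $\|\pi(\mathcal D)-\pi(\mathcal G)\|_2\le2\epsilon_T$. By compactness and upper semicontinuity, the supremum tends to $F$. ∎

## B Lower bounds

### B.1 Hiding close contests

**Lemma 1.** *Let $K\sigma\le1$ and $D\ge1$. There is a cell law $\nu'$ with*
$$R(\nu'^{\otimes K})\ge c\,(K\sigma^2+\sigma\min\{1,\sqrt K/D\}).$$
*It matches if $D\ge N$. For any $D$, a cell's results under $\nu'$ and $\nu$ are within total variation distance $2Ne^{-8D^2/N}$.*

**Proof.** *The law.* Put $v=(p+y)/2$. On the strip $\{v\in I,\ |e|\le2\sigma\}$, the measure $\nu$ is the product of $2\,dv$ and the $N(0,\sigma^2)$ law of $e$. On this strip, replace $dv$ by the $L$-point Gauss–Legendre rule of $I$. Leave the rest of $\nu$ unchanged, and call the result $\nu'$.

The rule has nodes $\xi_1>\dots>\xi_L$ and positive weights $\omega_j$, and it is exact in degrees below $2L$. Let $\delta_j=\max I-\xi_j=|I|\sin^2(\theta_j/2)$ and $\Omega_j=\omega_1+\dots+\omega_j$. Bruns' inequality and the separation theorem (Szegő, 1975, Theorems 6.21.2 and 3.41.1) state that
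$$\frac{(2j-1)\pi}{2L+1}\le\theta_j\le\frac{2j\pi}{2L+1},\qquad\delta_j\le\Omega_j\le\delta_{j+1},$$
with $\delta_{L+1}=|I|$. So $\delta_j\asymp\Omega_j\asymp(j/L)^2$.

Take $J=\lceil D/\sqrt K\rceil$ and $L=\lceil AJ\sqrt K\rceil$, with $A\ge2$. Then $L\ge2D$ and $\delta_J\asymp\Omega_J\asymp1/(A^2K)$. The set $B=\{y\ge\xi_J-\sigma\}$ has
$$\nu'(B)\le\nu(B)+2\sum_{j:\,\delta_j\le\delta_J+2\sigma}\omega_j\le C(\delta_J+\sigma).$$
Fix $A$ large and $\sigma_0$ small, so that $\nu'(B)\le\min\{\frac12,C/K\}$.

*The regret.* Split the top $J$ nodes into $G\le\min\{J,1+2\delta_J/\sigma\}$ groups of diameter at most $\sigma/2$. For $i\ne j$, consider the event that:

- cells $i$ and $j$ lie in the strip, with nodes in the same group;
- $e_i\in[\sigma,2\sigma]$ and $e_j\in[-2\sigma,-\sigma]$;
- every other cell lies outside $B$.

On this event both cells lie in $B$, $y_i-y_j\ge\sigma/2$ and $p_j-p_i\ge\sigma/2$. So $i$ is the unique pick and $\ell\ge\sigma/2$. These $K(K-1)$ events are disjoint. By Cauchy–Schwarz over the groups, each has probability at least $c\,\Omega_J^2/G$. The regret is therefore at least $c\sigma/G$. Finally, $G\le2\max\{1,D/\sqrt K\}$ and $G\le C/(K\sigma)$.

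*The distance.* Fix $|e|\le2\sigma$ and a function of the cell's results bounded by $1$. Its conditional expectation $f(v)$ is a polynomial of degree at most $N$. So $\nu'$ matches if $D\ge N$. For complex $v$, with $p=v-e/2$ and $y=v+e/2$,
$$|f(v)|\le(|p|+|1-p|)^n(|y|+|1-y|)^m.$$

Write $v=\frac12+\frac{|I|}2\cos\theta$. The distances from $v$ to the two ends of $I$ sum to $|I|\cosh(\operatorname{Im}\theta)$. By the triangle inequality, each bracket is at most $1-|I|+|I|\cosh(\operatorname{Im}\theta)\le\exp((\operatorname{Im}\theta)^2/2)$. Shifting the Fourier integral to $|\operatorname{Im}\theta|=k/N$ bounds the coefficient of $\cos k\theta$ in $f$ by $2\exp(-k^2/(2N))$.

Only the terms with $2L\le k\le N$ are integrated inexactly, and both measures of $v$ have mass at most $1$. So the two expectations differ by at most $4N\exp(-2L^2/N)$. Integrate over $e$ and halve. ∎

**Proof of Theorem 3(i).** Apply Lemma 1 with $D=N_T$. If $N_T=N$, the data have the same law under $\mathcal G$ and $\nu'^{\otimes K}$. Otherwise their total variation distance, summed over the $KT$ cells, is at most $2(KTN)^{-7}\le2\cdot4^{-7}<.001$. Now use validity under $\nu'^{\otimes K}$. ∎

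### B.2 Hiding large errors

In this subsection $n,m\ge2$. A measure can be hidden in $\nu$ if it is small on $\mathcal P$.

**Lemma 2.** *Let $\mu$ be a finite positive measure on $[0,1]^2$ with $|\int P\,d\mu|\le\frac12\int|P|\,d\nu$ for all $P\in\mathcal P$. Then $\mu+(1-g)\nu$ is a matching cell law for some function $g$ with $|g|\le\frac12$.*

**Proof.** By Hahn–Banach, $P\mapsto\int P\,d\mu$ extends to $L^1(\nu)$ with norm at most $\frac12$. Let $g$ represent the extension. The new measure is positive and agrees with $\nu$ on $\mathcal P$, which contains $1$. ∎

We call a cell *planted* if it is drawn from the component $\mu$. For $P\in\mathcal P$, written in $(x,w)$, put $\bar P(x)=\int_{-1}^1|P(x,x+\sigma t)|\,dt$. For $x\in I$ and $s\ge0$,
$$|P(x,x+2s)+P(x,x-2s)|\le C_q\max\{1,s/\sigma\}^q\,\bar P(x),\tag{3}$$
$$\int_I\bar P\le3\int|P|\,d\nu,\qquad\sup_I\bar P\le CN^2\int|P|\,d\nu.\tag{4}$$

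For (3), the polynomial $t\mapsto P(x,x+\sigma t)$ has degree at most $q+1$. Its coefficients are at most $C_q\bar P(x)$ by equivalence of norms, and its odd terms cancel. The first part of (4) holds because $\nu$ has density at least $1/(3\sigma)$ on $\{x\in I,\ |w-x|\le\sigma\}$. For the second, $Q(x)=P(x,x+\sigma t)$ has degree at most $N$, and its Legendre expansion gives $\sup_I|Q|\le(N+1)^2|I|^{-1}\int_I|Q|$.

We also need the Gaussian tail. For $b\ge\frac14$ and $u>0$,
$$\nu\{p\le b,\ y>b+u\}\le2\int_u^\infty\Pr[\sigma Z>s]\,ds\le\min\{\sigma,\ C_q\,u(\sigma/u)^q\}.\tag{5}$$

Given a level $t$, an *outlier of size $s$* is the cell $(x,w)=(t-s,t+s)$. Its *mirror* is $(t-s,t-3s)$.

**Lemma 3.** *Let $u\ge4\sigma$. Suppose some cell has $x\ge t-2\sigma$, and some cell is an outlier of size at least $u$. Suppose every cell either is an outlier of size at least $4\sigma$ or has $w\le t+u/2$. Then $\ell\ge u/2$.*

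**Proof.** If $x=y$, the pick has $y\ge t-2\sigma$. It is then not one of these outliers, so it has $p\le t+u/2$, while some cell has $p\ge t+u$. If $x=p$, the pick has $y\ge t+u$. It is then an outlier with $p\le t-u$, while some cell has $p\ge t-u/2$. ∎

Put
$$h(u)=Ku(\sigma/u)^q,\qquad\Phi=\int_\sigma^1\min\{1,h(u)\}\,du.$$

**Lemma 4.** *If $K\sigma^q\le1$, then $F\ge c_q\Phi$ and $F\ge c_q\,\sigma\min\{z,z^{2/q}\}$.*

**Proof.** *Step 1: outliers of every size.* Let $\delta=1/(8K)$. Draw the first $\lfloor K/2\rfloor$ cells independently from $\nu$. Let $t$ be the least number $\frac34-j\sigma$, with $j\ge0$ an integer, that is at least $\frac34-\delta$ and at least all their outcomes. It takes finitely many values.

Let $\mu_t$ give density $\kappa(\sigma/s)^q\,ds$ to the outlier of size $s$, and the same to its mirror, for $s\in[4\sigma,\frac18]$. These points lie in $[0,1]^2$ and have $x\in I$. By (3) and (4), Lemma 2 applies for a small $\kappa=\kappa_q\le\frac14$. Given the first cells, draw the others independently from the resulting law. This defines a twin.

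Fix $u\in[4\sigma,\frac1{16}]$ with $h(u)\le16^q$. The planted outliers of size at least $u$ have mass $\pi\asymp_qh(u)/K$, and $\pi\le\frac18$. By (5), the set
$$B=\{p>\tfrac34-\delta\}\cup\{y>\tfrac34-\delta+u/2\}$$
has $\nu(B)\le\min\{\frac16,C_q/K\}$. Consider two events.

- Exactly one of the first cells lies in $B$, and it has $p>\frac34-\delta$ and $|e|\le\sigma$. This has probability at least $\lfloor K/2\rfloor\,\delta\,(1-\nu(B))^K\ge c_q$.
- Among the other cells, exactly one is a planted outlier of size at least $u$, and no unplanted cell lies in $B$. Given the first cells, this has probability at least $\frac K2\pi(1-\pi-\frac32\nu(B))^K\ge c_qh(u)$.

When both occur, the cell singled out by the first event has $p\in(t-\sigma,t]$. So it has $x\ge t-2\sigma$ and $w\le t+\sigma$. The other unplanted cells and all mirrors have $w\le t+u/2$. Lemma 3 gives $\Pr[\ell\ge u/2]\ge c_qh(u)$.

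The function $h$ is continuous and decreasing, with $h(\frac1{16})\le16^q$. If $h(u)>16^q$, apply the bound at the larger $u'$ with $h(u')=16^q$. Thus $\Pr[\ell\ge u/2]\ge c_q\min\{1,h(u)\}$ on all of $[4\sigma,\frac1{16}]$. Doubling $u$ changes the right side by a factor of at most $2^q$, so its integral over this interval is at least $c_q\Phi$. This proves the first claim.

*Step 2: the cases already covered.* If $K\sigma>1$, then $\Phi\ge c_q\sigma$. If $K\sigma\le1$, Lemma 1 applies with $D=N$. In both cases $F\ge c_q\sigma\min\{1,z\}$. This proves the second claim unless $u:=\sigma z^{2/q}\ge4\sigma$, which we now assume.

Note that $u\le(K\sigma^q)^{1/q}\le1$ and $h(u)=uN^2$. If $u>N^{-2}$, then $\Phi\ge u-\sigma\ge u/2$, and Step 1 suffices.

*Step 3: one outlier at the top.* It remains to treat $4\sigma\le u\le N^{-2}\le\frac1{16}$. Take $t=\frac34-\sigma$. Let $\mu$ give mass $\kappa/K$ to each of $(t,t)$, the outlier of size $u$, and its mirror. Since $(u/\sigma)^qN^2=K$, (3) and (4) show that Lemma 2 applies for a small $\kappa=\kappa_q\le\frac14$. Draw all cells independently from the resulting law.

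Let $B=\{w>t+u/2\}$. As $t+u/2\ge\frac34+u/4$, (5) gives $\nu(B)\le\min\{\sigma,C_q/K\}$. Consider the event that exactly one cell is planted at $(t,t)$, exactly one is a planted outlier, and no unplanted cell lies in $B$. Its probability is at least
$$K(K-1)(\kappa/K)^2\bigl(1-2\kappa/K-\tfrac32\nu(B)\bigr)^K\ge c_q.$$
On it, Lemma 3 gives $\ell\ge u/2$. ∎

### B.3 Proof of Theorem 2

*Part (i).* Twins share all second moments, so $F\le B_{\rm corr}$. For the lower bound we match the moments in the limit $\sigma\to0$, and then correct them.

Write $y=p+\sigma\rho$. Together with $1$, the coordinates of
$$\Psi_\sigma(p,\rho)=(p,\ p^2,\ p^2y,\ p^2y^2,\ \rho,\ \rho p,\ \rho py,\ \rho^2)$$
form a basis of $\mathcal P$. They converge to $\Psi_0=(p,p^2,p^3,p^4,\rho,\rho p,\rho p^2,\rho^2)$, and $\int\Psi_\sigma\,d\nu\to M:=\mathbb E\Psi_0(p,Z)$.

No nonzero affine function of $\Psi_0(p,Z)$ vanishes almost surely. So $M$ is interior to the convex hull of $\Psi_0((0,1)\times\mathbb R)$, and hence to the hull of finitely many points $\Psi_0(p^j,\rho^j)$.

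Let $\xi$ follow the three-point Gauss rule of the outcome density, which is exact to degree five. Let $\lambda=\frac54$, and let $K$ be large. From the weight of the top node, assign mass $\lambda/K$ to each of $\rho=\pm\sqrt{K/(2\lambda)}$. Set $\rho=0$ otherwise. Then $\mathbb E\Psi_0(\xi,\rho)=M$. Let $\mu_\sigma$ be the law of the cell $(p,y)=(\xi-\sigma\rho,\xi)$.

Fix $\epsilon\in(0,1)$. The vector $\epsilon^{-1}\bigl(\int\Psi_\sigma d\nu-(1-\epsilon)\int\Psi_\sigma d\mu_\sigma\bigr)$ tends to $M$. For small $\sigma$ it is therefore a convex combination of the points $\Psi_\sigma(p^j,\rho^j)$, and all the cells involved lie in $[0,1]^2$. So some matching law dominates $(1-\epsilon)\mu_\sigma$, and $F\ge(1-\epsilon)^KR(\mu_\sigma^{\otimes K})$.

Under $\mu_\sigma^{\otimes K}$, some cell has the top node and $\rho=0$ with probability $1-o_K(1)$. The cells at the top node tie in score. The loss is then at least $\sigma\sqrt{K/(2\lambda)}$ times the number of distinct nonzero values of $\rho$ that occur. Each occurs with probability at least $1-e^{-\lambda}$. Since $B_{\rm corr}\sim\sigma\sqrt{2K}$, letting $\epsilon\to0$ gives
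$$\liminf_{\sigma\to0}\frac F{B_{\rm corr}}\ge\frac{1-e^{-\lambda}}{\sqrt\lambda}-o_K(1)=.638\ldots-o_K(1).$$

*Part (ii).* By (2), $\ell^q\le2^q\sum_ie_i^q$. The right side has the same mean under every twin, and Jensen's inequality gives the upper bound.

For the lower bound, expand $P\in\mathcal P$ in the monomials $x^k((w-x)/\sigma)^j$, with $k\le N$ and $j\le q$. By (4) and equivalence of norms, the coefficients are at most $C_{n,m}\int|P|\,d\nu$. So $|P|\le C_{n,m}\sigma^{-q}\int|P|\,d\nu$ on $[0,1]^2$. Lemma 2 then plants mass $c_{n,m}\sigma^q$ at each of $(p,y)=(0,1)$ and $(1,0)$. Draw the cells independently. The loss is $1$ whenever both points occur. ∎

## C Upper bounds

### C.1 The regret of every twin

In Lemmas 5 and 6, $q$ may be any even integer with $2\le q\le\min\{n,m\}$, and constants depend only on this $q$. For a set $A$ of cells, define
$$\operatorname{cap}(A)=\inf\Bigl\{\int P\,d\nu:\ P\in\mathcal P,\ P\ge\mathbf 1_A\text{ on }[0,1]^2\Bigr\}.$$
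It is subadditive and at most $1$. By (1), every twin satisfies
$$\Pr[\text{cell }i\text{ lies in }A_i\text{ for all }i]\le\prod_i\operatorname{cap}(A_i).\tag{6}$$
So we can argue as if the cells were independent, with $\operatorname{cap}$ in place of probability.

Put
$$H=\max\{1/(4K),N^{-2},\sigma\}\le\tfrac18,\qquad\eta=\sigma+N^{-2}+1/(N\sqrt K).$$
Then $\sqrt H/N\le\eta\le4H$ and $K\eta=K\sigma+z^2+z$. The *depth* of a cell is $\zeta=(\frac34+H-x)_+\in[0,1]$.

**Lemma 5.** *(i) For $0\le b'\le b$ and $u\ge0$, reading $\sigma/0$ as $\infty$,*
$$\operatorname{cap}\{b'\le\zeta\le b,\ |e|\ge u\}\le C\bigl(b-b'+\eta+\eta\sqrt{b/H}\bigr)\min\{1,(\sigma/u)^q\}.$$

*(ii) For $0\le b\le1$, $\operatorname{cap}\{\zeta\ge b\}^{K-2}\le C\exp(-cb/H)$.*

**Proof.** *A polynomial bump.* For odd $d$, let $\mathsf T_d$ be the Chebyshev polynomial, and put $\phi_d(t)=(2\mathsf T_d(t/2)/(dt))^2$. This is an even polynomial of degree $2d-2$. With $t=2\sin\theta$, it equals $(\sin d\theta/(d\sin\theta))^2$. It follows that:

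- $0\le\phi_d(t)\le\min\{1,4/(dt)^2\}$ for real $|t|\le2$;
- $\phi_d(t)\ge\frac12$ for real $|t|\le1/d$, and for imaginary $t$;
- $|\phi_d(t)|\le\exp(2d|\operatorname{Im}t|)$ when $|\operatorname{Re}t|,|\operatorname{Im}t|\le1$.

For the last bound, note that $|\operatorname{Im}\theta|\le|\operatorname{Im}t|$ there, and that $\sin d\theta/\sin\theta$ is a sum of $d$ exponentials with frequencies below $d$.

Let $\tau=\sqrt{\frac34+H-x}$, which lies in $[0,1]$ or is imaginary with modulus at most $\frac12$. Put $W=1+(e/\sigma)^q\le1+Z^q$. Given $Z$, the density of $x$ on $(0,1)$ is at most $2$. If $d\le\sqrt H/\sigma$, then also
$$\int_{x>3/4+H}W\exp(16d|\tau|)\,d\nu+\int_{x=0}W\,d\nu\le C\sigma^2/H\le C/d^2.\tag{7}$$

Indeed, on the first set $\sigma Z\ge\max\{H,|\tau|^2\}$, so $d|\tau|\le Z$. Given $Z$, this set has probability at most $2\sigma Z\,\mathbf 1[\sigma Z\ge H]\le2\sigma^2Z^2/H$. The second set requires $|Z|\ge1/(4\sigma)$. Integrating over $Z$ gives (7).

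*Part (i).* Let $d$ be the largest odd integer with $d\le\sqrt H/\sigma$ and $2(d-1)+q\le\max\{n,m\}$. The value $1$ qualifies. By maximality, $1/d\le C(\sigma/\sqrt H+1/N)$. So $\sqrt H/d\le C\eta$ and $d^{-2}\le C\eta$.

For $0\le j<d$, let $Q_j=\phi_d(j/d-\tau)+\phi_d(j/d+\tau)$. It is even in $\tau$, so it is a real polynomial in $x$ of degree at most $d-1$. It is at least $\frac12$ on the window $\{j/d\le\sqrt\zeta\le(j+1)/d\}$, whose length in $\zeta$ is $(2j+1)/d^2$. By the bump's properties and (7),
$$\int Q_j^2W\,d\nu\le C\int_0^1\min\{1,|d\cdot\tau-j|^{-4}\}\,\tau\,\mathrm d\tau+C/d^2\le C(2j+1)/d^2.$$

Both $4Q_j^2$ and, for $u>0$, $4Q_j^2(e/u)^q$ lie in $\mathcal P$. Both majorise the indicator of the window's cells with $|e|\ge u$. The windows meeting $[b',b]$ have total length at most $b-b'+4\sqrt b/d+2/d^2$. Summing over them proves (i).

*Part (ii).* The claim is trivial for $b<360^2H$. Otherwise choose an odd $k$ in $[10/\sqrt b,30/\sqrt b]$. Then $k\le1/(12\sqrt H)\le\min\{N/12,\sqrt H/\sigma\}$. Put
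$$\psi=(1-\tau^2/b)\,\phi_k(\tau)^3.$$
This is a polynomial in $x$ of degree at most $3k$. It is nonpositive where $\zeta\ge b$ and nonnegative elsewhere.

Where $\zeta\le k^{-2}$ we have $\psi\ge.99/8$. Restricting to $Z\ge0$ shows that this set has mass at least $k^{-2}-H\ge.99k^{-2}$. Where $\zeta\ge b$ we have $|\psi|\le64/(bk^6\zeta^2)$. The integral over that set, including any atom at $x=0$, is at most $256/(b^2k^6)\le.03k^{-2}$. Hence $\int\psi\,d\nu\ge k^{-2}/16$.

For real $\tau$, $|\psi|\le C\min\{1,(k^2\zeta)^{-2}\}$. For imaginary $\tau$, $|\psi|\le\exp(8k|\tau|)$. By (7), $\int\psi^2d\nu\le Ck^{-2}$.

The polynomial $(1-\epsilon\psi)^2$ has degree at most $6k\le N/2$, so it lies in $\mathcal P$. It majorises $\mathbf 1[\zeta\ge b]$. For a small constant $\epsilon$, its integral is at most $1-ck^{-2}\le1-cb$. Raise this to the power $K-2$, and use $K\ge1/(4H)$. ∎

**Lemma 6.** $F\le C\bigl(\Phi+\sigma\min\{z,z^{2/q}\}\bigr)$.

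**Proof.** Fix a twin. Let $U=\max\{|e_a|,|e_{a^\star}|\}$ and $u_k=2^k\sigma$. Let $E_k$ be the event that $\ell>0$ and that $k\ge0$ is the least index with $U\le u_k$. Put $\Delta=2u_k+\eta$.

On $E_k$, (2) gives $\ell\le2u_k$ and $|\zeta_a-\zeta_{a^\star}|\le\Delta$. One of these two distinct cells has the largest $x$, and so the least depth. Hence, for some integer $l\ge0$ with $l\Delta\le1$:

- all cells have depth at least $l\Delta$;
- two cells have depth in $[l\Delta,(l+2)\Delta]$;
- if $k\ge1$, one of these two has $|e|\ge u_k/2$.

Write $s_l=l\Delta/H$. By Lemma 5(i) and $\eta\le\min\{\Delta,4H\}$, this depth interval has $\operatorname{cap}$ at most $C\Delta(1+s_l)$. With the condition on $|e|$, the bound becomes $C\Delta(1+s_l)2^{-kq}$.

If $\Delta>H$, take a union bound over $l$ and the cell with the larger error. By (6) and Lemma 5(ii),
$$\Pr[E_k]\le CK\Delta2^{-kq}\sum_l(1+s_l)\exp(-cs_l)\le CK\Delta2^{-kq}.$$
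If $\Delta\le H$, then $H>\eta$, which forces $H=1/(4K)$. Take the union bound over $l$ and both cells:
$$\Pr[E_k]\le CK^2\Delta^22^{-kq}\sum_l(1+s_l)^2\exp(-cs_l)\le CK^2\Delta H2^{-kq}\le CK\Delta2^{-kq}.$$

Sum over the $k$ with $2u_k>u$. The series is geometric because $q\ge2$. For $u\ge\sigma$ we obtain
$$\Pr[\ell>u]\le C(Ku+z+z^2)(\sigma/u)^q.$$
At $u=\sigma$ the sum includes every $k$, so the same bound holds for $\Pr[\ell>0]$. Therefore
$$\mathbb E\ell\le C\int_\sigma^1\min\{1,(Ku+z+z^2)(\sigma/u)^q\}\,du\le C\Phi+C\sigma\min\{z,z^{2/q}\}.\qquad∎$$

**Proof of Theorem 1.** *Part (ii).* Lemmas 4 and 6 give $F\asymp_q\Phi+\sigma\min\{z,z^{2/q}\}$. With $u_*=\sigma\max\{1,(K\sigma)^{1/(q-1)}\}\le1$,
$$\Phi=u_*-\sigma+K\sigma^q\int_{u_*}^1u^{1-q}\,du\ \asymp_q\ \Lambda\,\sigma\min\{K\sigma,(K\sigma)^{1/(q-1)}\}.$$

*Part (i).* Use Lemma 1 with $D=N$, and Lemma 6 with $q=4$. Both have absolute constants. ∎

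### C.2 Proof of Theorem 3(ii)

We bound the loss by one polynomial and estimate its mean without bias. Let $M=\max\{n,m\}-4$. Let $d$ be the largest odd integer at most $\min\{1/\sigma,\ M/4,\ \sqrt{M\log T/512}\}$, or $1$ if there is none.

*The majorant.* Put $\gamma=-\mathsf T_d(\mathrm i/d)^2=\sinh^2(d\operatorname{arsinh}(1/d))\ge1$, and
$$\beta(t)=\frac{2(1+\mathsf T_d(t)^2/\gamma)}{1+d^2t^2},\qquad\Pi=\sigma\sum_{i<j}\beta(x_i-x_j)\Bigl(1+\frac{(e_i-e_j)^4}{\sigma^4}\Bigr).$$
The numerator of $\beta$ vanishes at $\pm\mathrm i/d$, so $\beta$ is a polynomial of degree $2d-2$. On $[-1,1]$ the numerator lies between $2$ and $4$.

Let $s=(e_a-e_{a^\star})/\sigma$. By (2) and $d\sigma\le1$, we have $\ell\le\sigma s$ and $d|x_a-x_{a^\star}|\le s$. If $\ell>0$, the term of this pair is at least $2\sigma(1+s^4)/(1+s^2)\ge\sigma s$. So $\Pi\ge\ell$ on every task.

Under $\mathcal G$, given the Gaussian variables and without clipping, $x_i-x_j$ has density at most $2$. Also $\int_{-1}^1\beta\le4\pi/d$. Clipping requires some $|Z|\ge1/(4\sigma)$, and adds at most $C\sigma^2$ to the mean of each pair's term. Hence $\mathbb E_{\mathcal G}\Pi\le CK^2\sigma/d$.

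*The estimator.* One trial and one rollout from each of cells $i$ and $j$ give an unbiased estimate of $e_i-e_j$, bounded by $2$. The product of four independent copies estimates its fourth power. This leaves $M$ unused observations of each $x_i$. If $d=1$, then $\beta$ is constant and they are not needed.

Otherwise, let $\mathsf L_k$ be the Legendre polynomials on $[0,1]$, with $|\mathsf L_k|\le1$ and $\int\mathsf L_k^2=1/(2k+1)$. Let $S\sim\mathrm{Bin}(M,x)$ and, given $S$, let $X\sim\mathrm{Beta}(S+1,M-S+1)$. For $k\le M$, Derriennic (1981) proved the identity
$$\mathbb E\,\mathsf L_k(X)=\lambda_k\mathsf L_k(x),\qquad\lambda_k=\prod_{j=1}^k\frac{M+1-j}{M+1+j}.$$
For $k\le2d\le M/2$, the estimate $\mathsf L_k(X)/\lambda_k$ is therefore unbiased, and bounded by $\exp(4k^2/M)\le T^{1/32}$.

Expand $\beta(x_i-x_j)$ in the products $\mathsf L_k(x_i)\mathsf L_l(x_j)$. By Parseval and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $16d^2$. Multiplying independent estimates gives an unbiased estimate $\widehat\Pi$ of $\Pi$ on each task, with
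$$|\widehat\Pi|\le V:=CK^2\sigma^{-5}T^{1/16}.$$

*The guarantee.* Let $\widehat B$ be the average of $\widehat\Pi$ over tasks, plus $V\sqrt{2\log(1/\alpha)/T}$. It is valid by Hoeffding's inequality and $\Pi\ge\ell$. For $T\ge\sigma^{-16}$, the added term is at most $C_\alpha K^2\sigma^2$. Hoeffding's other tail then gives $\widehat B\le C_\alpha K^2(\sigma/d+\sigma^2)$ under $\mathcal G$, with probability at least $1-\alpha$.

It remains to check that $1/d\le C_K(\sigma+1/N_T)$. This is trivial for $N\le16$. Otherwise $M\ge N/4$, so $1/d\le C(\sigma+1/N+1/\sqrt{N\log T})$. If $N\le T$, then $\log(KTN)\le C_K\log T$. If $N>T$, the last term is at most $\sigma$. ∎
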